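# Reconstructing Records from Noisy Marginals with Minimal Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator publishes approximate $r$-way marginals of a database with $n$ records and $d$ binary attributes. The classical reconstruction attacks on such a release assume that the attacker already holds every column of the database except one. We determine how much side information is needed when the data are uniformly random and $r\ge3$. We give a polynomial-time attack that is told $\tilde O((n/d)^{1/(r-2)})$ random attributes of one person and nothing about anyone else. Against every mechanism with mean squared error $\eta^2n$, it estimates that person's whole record with mean squared error $\eta^2+o(1)$ per attribute. Hence no mechanism protects better than discarding an $\eta^2$ fraction of the records. For $n\ge d^{r/2}$, we show that this amount of side information is necessary for attacks of polynomial degree $D$, up to factors polynomial in $D$ and $\log d$, even if the marginals are exact. The attack treats the records as components of an overcomplete tensor and the known attributes as a weakly correlated initialization.

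## 1 Introduction

Consider a database $X\in\{\pm1\}^{n\times d}$ whose rows $x_1,\dots,x_n$ are the records of $n$ people. For a set $I$ of attributes, let

$$M_I:=\sum_{k\in[n]}\chi_I(x_k),\qquad \chi_I(x):=\prod_{j\in I}x_j. \tag{1}$$

The *marginal table* on $I$ counts the records with each pattern of values on $I$. The number $M_I$ is a signed sum of its cells, and publishing all $r$-way tables is equivalent to publishing $M_I$ for $|I|\le r$. These tables are a standard output of statistical agencies. They are also sufficient statistics for graphical models, and many synthetic data generators are fitted to them.

A *reconstruction attack* shows that an accurate release exposes the data, however the curator chooses the errors. For marginals, the basic result is due to Kasiviswanathan et al. (2010). If $n\le d^{r-1}/\mathrm{polylog}\,d$ and the errors are $o(\sqrt n)$, then an attacker who knows $d-1$ columns of $X$ can recover almost all of the last one. This attacker must be told $n(d-1)$ bits in order to learn $n$ more.

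A more realistic attacker knows a few facts about one person. Experiments show that weakly informed attackers can succeed (Dick et al., 2023; Mao et al., 2025). To our knowledge, it has been open how many facts suffice, and whether a curator can defeat such an attacker with small, well-chosen errors.

Two direct approaches give partial answers. If the attacker knows the target $x_i$ on a set $S$ of $s$ attributes, she can predict attribute $j$ by the vote $\sum_{J\subset S,\,|J|=r-1}\chi_J(x_i)M_{J\cup\{j\}}$. The signal exceeds the noise only when $s\gtrsim n^{1/(r-1)}$. Alternatively, (1) lists entries of the tensor $\sum_kx_k^{\otimes r}$, which she can try to decompose. This is believed to be hard once $n\gg d^{r/2}$ (Wein, 2023). We show that throughout the remaining range $d^{r/2}\ll n\ll d^{r-1}$, the critical number of known attributes is about $(n/d)^{1/(r-2)}$.

### 1.1 Summary of results

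Fix $r\ge3$ and let $X$ be uniformly random. A *mechanism* is any randomized map from $X$ to estimates $Y=(Y_I)_{|I|=r}$. It has *relative error* $\eta$ if

$$\binom dr^{-1}\sum_{|I|=r}\mathbb E\,(Y_I-M_I)^2\le\eta^2n. \tag{2}$$

Since $\mathbb EM_I^2=n$, the uninformative release $Y=0$ has $\eta=1$.

The target $i$ is uniform in $[n]$, and each attribute belongs to $S$ independently with probability $s/d$. These choices are independent of each other and of $(X,Y)$. The attacker receives $Y$ and the *hint* $(S,x_{i,S})$, and outputs $\hat x\in\mathbb R^d$. Her *loss* is $\mathbb E\|\hat x-x_i\|^2/d$.

**Theorem 1 (Reconstruction from an arbitrary release).** *Suppose $s\le d$ and*

$$d\le n\le\frac{d\,s^{r-2}}{(\log d)^{r+1}}. \tag{3}$$

*Algorithm 1 runs in polynomial time, and against every mechanism with relative error $\eta\le1$ its loss is at most $\eta^2+o(1)$. Conversely, for each $\eta\le1$ there is a mechanism with relative error $\eta$ against which every attack has loss at least $\eta^2(1-s/d)$.*

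In particular, errors of size $o(\sqrt n)$ expose almost all attributes of almost every target. The range of $n$ and the order of the error match those of the classical attack, up to logarithmic factors in $n$. The side information drops from $n(d-1)$ bits to $\tilde O((n/d)^{1/(r-2)})$ attributes. For $r=3$ and $n=d^{1.6}$, the classical attack uses about $d^{2.6}$ bits, the vote uses $d^{0.8}$, and Theorem 1 uses $d^{0.6}$.

With a smaller hint, even the exact tables are of no use to a low-degree attack.

**Theorem 2 (Low-degree lower bound).** *There is a constant $C=C(r)$ with the following property. Let $\sqrt d\le s\le d$ and $D\ge1$. Fix $S\subset[d]$ with $|S|\le s$, and fix $j\notin S$. Suppose*

$$n\ge C\,D^{r+2}\,d\,s^{r-2}.$$

*Let $f$ be a polynomial of degree at most $D$ in $(M_I)_{1\le|I|\le r}$, with coefficients that depend arbitrarily on $x_{1,S}$. Then*

$$\mathbb E\,(f-x_{1j})^2\ \ge\ 1-C\,D^{r+2}\,\frac{s^{r-1}}n\ \ge\ 1-\frac sd .$$

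Theorem 2 is unconditional, but it concerns a restricted class of attacks. As usual for such bounds, it is evidence of hardness for efficient noise-tolerant algorithms. It is not a privacy guarantee against all attackers.

Our starting point is the analysis of overcomplete power iteration by Anandkumar, Ge and Janzamin (2014). They show that a component of a random third-order tensor of rank $n=o(d^{1.5})$ can be found from a noisy copy of it whose correlation is slightly above $\sqrt n/d$. A hint is such a copy, with correlation $\sqrt{s/d}$, and this suggests the threshold $s\approx n/d$. Our use of fresh blocks of attributes loosely resembles their strategy for dependent steps: condition on everything used so far, and run the next step on the randomness that remains.

The difficulty is that an arbitrary mechanism sees all of $X$, so the data need not retain any usable randomness once $Y$ is given. The error can also be far larger in spectral norm than a single record, which their perturbation bound does not allow. We therefore take the remaining randomness from the parts of the hint that have not yet been read. We first remove every part of the release that could amplify the noise in the hint. What is left of the error can create decoys, but only $o(s)$ dimensions of them, and an unread part of the hint suffices to locate the target among these.

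### 1.2 Related work

**Attacks on aggregate statistics:** Reconstruction attacks begin with Dinur and Nissim (2003); see Dwork et al. (2017) for a survey. The attack of Kasiviswanathan et al. (2010) was strengthened by De (2012) and Kasiviswanathan et al. (2013), and applied to synthetic data by Annamalai et al. (2024). These attacks on marginals all use the non-sensitive attributes of every person. Tracing attacks (Homer et al., 2008; Dwork et al., 2015) need no other records, but they are given the target's complete record and decide only membership. The informed adversary of Balle et al. (2022) knows all records except the target.

**Overcomplete tensor decomposition:** Without a hint, random tensors can be decomposed up to rank about $d^{3/2}$ at order three (Ma et al., 2016; Ding et al., 2022) and about $d^2$ at order four (Hopkins et al., 2019). Several ingredients of Algorithm 1 have precedents. Anandkumar et al. (2015) initialize with singular vectors of a contracted tensor. Ma et al. (2016) control random contractions through the norms of flattenings. Schramm and Steurer (2017) clip the singular values of flattenings to tolerate errors in orthogonal tensors. Montanari and Richard (2014) study side information for a single spike in Gaussian noise. Theorem 1 treats adversarial error of the same Frobenius order as the tensor itself, at rank up to $d^{r-1}/\mathrm{polylog}\,d$, with the optimal constant.

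**Low-degree lower bounds:** We use the estimation framework of Schramm and Wein (2022), with a dual witness as in Sohn and Wein (2025). The closest result is by Wein (2023). He finds the threshold $d^{r/2}$ when one component is enlarged and there is no hint. In his Section 1.5, he proposes the equal-weight problem with side information as a future direction. Theorem 2 treats that problem and shows how the threshold moves with the hint. The use of Fourier characters that place each tensor entry on its own component is his. We replace his recursive inversion with the inversion of an analytic moment map.

### 1.3 Notation and tensor preliminaries

Constants $C$ depend only on $r$ and may change from line to line. Terms $o(1)$ vanish as $d\to\infty$, uniformly in $n$, $s$ and the mechanism. A bound holds *w.h.p.* if its failure probability can be made at most any fixed negative power of $d$ by increasing $C$. Thus polynomially many such bounds hold together.

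We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Tensors are multilinear forms, and a dot marks a mode that is left free. For example, if $Z$ has order $r$, then $Z(u^1,\dots,u^{r-2},\cdot,\cdot)$ is a matrix.

**Definition 1 (Views and the norm $\|\cdot\|_*$).** Let $Z\in(\mathbb R^p)^{\otimes(k+2)}$ with $k\ge0$. A *view* of $Z$ is a matrix formed as follows. Mode $k+1$ is assigned to the rows and mode $k+2$ to the columns. Each of the first $k$ modes is assigned to the rows, assigned to the columns, or fixed at one index. The *depth* of the view is the number of fixed modes. Let

$$\|Z\|_*:=\max_{\text{views }V}\;p^{\mathrm{depth}(V)/2}\,\|V\|.$$

There are $(p+2)^k$ views. For $k=0$, this is the operator norm.

## 2 Reconstruction from marginals through tensor methods

### 2.1 The release as an overcomplete tensor

Let $p=\lfloor d/r\rfloor$. The attacker chooses disjoint blocks $B_1,\dots,B_r$ of $p$ attributes each, uniformly at random. Define unit vectors $a_k^l:=x_{k,B_l}/\sqrt p$ and the tensor

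$$T:=\sum_{k\in[n]}a_k^1\otimes\cdots\otimes a_k^r .$$

Its entries are $p^{-r/2}M_{\{j_1,\dots,j_r\}}$ with $j_l\in B_l$. Let $\hat T$ be the same tensor with $Y$ in place of $M$. A random entry corresponds to a uniformly random $r$-set, so (2) gives

$$\mathbb E\|\hat T-T\|_F^2\le\eta^2n,\qquad \mathbb E\|T\|_F^2=n. \tag{4}$$

Write $a^l:=a_i^l$ for the blocks of the target. From the hint, the attacker forms

$$u_j^l:=\frac ds\,a_j^l\,\mathbf 1\{j\in S\},\qquad j\in B_l .$$

Put $\xi^l:=u^l-a^l$ and $\kappa:=d/(ps)$. Given $X$, $Y$, $i$ and the blocks, all the coordinates $\xi^l_j$ are independent, and

$$\mathbb E\,\xi_j^l=0,\qquad\mathbb E\,(\xi_j^l)^2\le\kappa,\qquad|\xi_j^l|\le2\kappa\sqrt p . \tag{5}$$

### 2.2 Reconstruction algorithms

Let $\Lambda:=C_0(\log d)\sqrt{n/p}$, with $C_0$ from Lemma 4, and let $\theta:=(\log d)^{-1/r}$.

**Algorithm 1 (Reconstruction from an arbitrary release).**

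1. Let $Z$ be the Frobenius projection of $\hat T$ onto the convex set $\{Z:\|Z\|_*\le\Lambda\}$.
2. Form the matrix $Q:=Z(u^1,\dots,u^{r-2},\cdot,\cdot)$.
3. Let $\Pi$ be the projector onto the right singular vectors of $Q$ with singular value above $\theta$.
4. Estimate $x_{i,B_r}$ by $\sqrt p\,\Pi u^r$, with entries clipped to $[-1,1]$.
5. Repeat with the modes permuted to estimate the other blocks. Estimate the fewer than $r$ remaining attributes by $0$.

Step 1 is a semidefinite program of polynomial size. A feasible point within Frobenius distance $1$ of the projection is enough, since this changes $\eta$ by at most $n^{-1/2}$ in the analysis.

If the errors are independent of the data, plain power iteration can be used instead. Here $S$ is a fixed set of size $s\le d/2$, and the target is $x_1$.

**Algorithm 2 (Power iteration from the hint).**

1. Split $[d]\setminus S$ into halves $U$ and $U'$, and let $L:=\lceil\log_2\log_2d\rceil$.
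2. For $l\in[r-1]$, choose disjoint blocks $B_{0,l}\subset S$ of size $\lfloor s/(r-1)\rfloor$. For $t\in[L]$ and $l\in[r-1]$, choose disjoint blocks $B_{t,l}\subset U$ of size $p':=\lfloor d/(5rL)\rfloor$.
3. Initialize $z^{0,l}:=x_{1,B_{0,l}}$. For $t=0,\dots,L$, define
$$R_t(j):=\sum_{j_1\in B_{t,1},\dots,j_{r-1}\in B_{t,r-1}}Y_{\{j_1,\dots,j_{r-1},j\}}\prod_{l}z^{t,l}_{j_l},$$
and if $t<L$, set $z^{t+1,l}:=(R_t(j))_{j\in B_{t+1,l}}$.
4. Output $\operatorname{sign}R_L(j)$ for $j\in U'$. Repeat with $U$ and $U'$ exchanged.

### 2.3 Reconstruction guarantees

The next result is a Boolean, order-$r$ counterpart of the theorem of Anandkumar et al. (2014). It complements Theorem 1 by allowing a fixed set $S$ and giving exact recovery.

**Theorem 3 (Independent noise).** *Fix $S$ with $|S|=s\le d/2$. Let $Y_I=M_I+\sigma g_I$, where $\sigma\ge0$ and the $g_I$ are standard Gaussians, independent of each other and of $X$. Suppose (3) holds with $N:=n+\sigma^2$ in place of $n$. Then Algorithm 2 recovers $x_1$ exactly with probability $1-o(1)$.*

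The statistic $R_L(j)$ has degree at most $r^{L+1}=\mathrm{polylog}\,d$ in $Y$. So the class of attacks in Theorem 2 contains this iteration, before its final sign.

**Corollary 1 (Critical size of the hint).** *Let $n=d^\alpha$ with fixed $r/2<\alpha<r-1$, and put $s_*:=(n/d)^{1/(r-2)}$.*

- *If $s\ge s_*(\log d)^4$, then Algorithm 1 has loss $o(1)$ against every mechanism with $\eta=o(1)$.*
- *If $s\le s_*d^{-\varepsilon}$ for a fixed $\varepsilon>0$, then there is $c>0$ such that every attack of degree at most $d^c$ in the exact marginals has loss at least $1-o(1)$.*

**Proof.** The first part is Theorem 1, since $r+1\le4(r-2)$. For the second, let $s':=2\max\{s,\sqrt d\}$. Then $|S|\le s'$ with probability $1-o(1)$. Since $\alpha>r/2$, the ratio $s_*/s'$ is at least a positive power of $d$. Also $s'=o(d)$. Condition on $S$ and $i$, and apply Theorem 2 with $s'$. ∎

**Noisy copies as hints:** The proof of Theorem 1 uses the hint only through (5). Suppose instead that the attacker sees every attribute, each flipped independently with probability $(1-\gamma)/2$. Dividing by $\gamma\sqrt p$ gives (5) with $s=\gamma^2d$. For $r=3$, a correlation $\gamma\ge(\log d)^2\sqrt n/d$ therefore suffices.

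**Why the mechanism does not see $S$:** A mechanism that knew $S$ could erase every $Y_I$ with $I\cap S\ne\emptyset$ and publish the rest exactly. This costs only $\eta^2\le r|S|/d$ and makes the release independent of $x_{i,S}$. Under the average error condition (2), some uncertainty about $S$ is therefore necessary.

## 3 Proof Outline

### 3.1 Proof outline of Theorem 1

The randomness of the database enters through (4), one direct second-moment computation, and the following lemma. For nonempty $J\subset[r-1]$, let $A_J$ be the $p^{|J|}\times n$ matrix with columns $a_k^J:=\bigotimes_{l\in J}a_k^l$.

**Lemma 4 (Regularity of the database).** *Under (3), there is an event $\mathcal E$ of probability $1-o(1)$, determined by $X$ and the blocks, on which:*

*(a) $\|T\|_*\le C_0(\log d)\sqrt{n/p}$, for a constant $C_0=C_0(r)$;*

*(b) $\|A_J\|^2\le C\,(n/p^{|J|}+\log d)$ for every nonempty $J\subset[r-1]$;*

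*(c) $\|A_{[r-1]}\|^2\le1+o(1)$.*

By (a), the projection in Step 1 does not increase the error. By (b) and (c), the error cannot be aligned with many records at once.

The hint is then read one block at a time. After conditioning on the blocks already read, the partly contracted tensor is fixed and the noise in the next block is fresh. The norm $\|\cdot\|_*$ is chosen so that the same estimate applies at every step.

**Lemma 5 (One contraction).** *Let $W$ be a fixed tensor of order between $3$ and $r$. Let $\xi$ have independent coordinates satisfying (5), with $\kappa\log d\le1$. Then w.h.p.*

$$\|W(\xi,\cdot,\dots,\cdot)\|_*\le C\sqrt{\kappa\log d}\;\|W\|_* .$$

It follows that the part of $Q$ made only of noise from the hint is small in operator norm. The other parts have squared Frobenius norm $o(s)$. So $Q$ has few large singular values, and we show that their singular vectors capture the target.

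**Lemma 6 (The candidate subspace).** *Under (3), there is an event $\mathcal E'$ of probability $1-o(1)$, determined by $X$, $Y$, $i$, the blocks and $\xi^1,\dots,\xi^{r-2}$, such that*

$$\kappa\,\mathbb E[\mathbf 1_{\mathcal E'}\operatorname{rank}\Pi]=o(1),\qquad\mathbb E[\mathbf 1_{\mathcal E'}\|a^r-\Pi a^r\|^2]\le\eta^2+o(1).$$

These lemmas are proved in Appendix A.

**Proof of Theorem 1.** By orthogonality,

$$\|\Pi u^r-a^r\|^2=\|\Pi\xi^r\|^2+\|a^r-\Pi a^r\|^2 .$$

Condition on the variables listed in Lemma 6. They determine $\Pi$ and $\mathcal E'$, while $\xi^r$ still satisfies (5). Hence the conditional mean of $\|\Pi\xi^r\|^2$ is at most $\kappa\operatorname{rank}\Pi$.

Clipping does not increase the error, and it bounds the squared error per attribute by $4$ outside $\mathcal E'$. By Lemma 6, the mean squared error per attribute of $B_r$ is at most $\eta^2+o(1)$. The other blocks are symmetric, and the leftover attributes contribute $O(1/d)$.

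For the converse, discard each record independently with probability $\eta^2$, and publish the exact sums (1) over the remaining records. Then $\mathbb E(Y_I-M_I)^2=\eta^2n$. Given that the target is discarded, its attributes outside $S$ are uniform signs independent of everything the attacker sees. Each of them contributes squared error at least $1$ in expectation. ∎

### 3.2 Proof outline of Theorem 3

Here the remaining randomness lies in the data. The iterate at stage $t$ depends only on the columns and noise variables read so far. Given these, each new coordinate is a weighted sum of fresh signs, with one weight per record. We track the ratio $h_t$ of the largest wrong correlation to the correlation with the target. It obeys a recursion of the form $h_{t+1}\lesssim\sqrt{N/d}\;h_t^{r-1}$, up to logarithms, until it reaches about $d^{-1/2}$. Appendix B gives the induction.

### 3.3 Proof outline of Theorem 2

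We construct a function $\psi$ of the *other* records that no degree-$D$ polynomial can distinguish from $x_{1j}$ by correlation. We then show that $\psi$ is small.

Condition on $x_{1,S}$ throughout. Let $\nu$ be the resulting law of $x_1$, and let $\mu$ be the uniform law on $\{\pm1\}^d$. Let $\Omega:=\{I\subset[d]:1\le|I|\le r\}$. For small $\lambda\in\mathbb C^\Omega$, put $P_\lambda:=\sum_I\lambda_I\chi_I$ and

$$m_I(\lambda):=\frac{\mathbb E_\mu[\chi_Ie^{P_\lambda}]}{\mathbb E_\mu[e^{P_\lambda}]}\quad(I\in\Omega),\qquad F(\lambda):=\frac{\mathbb E_\nu[x_je^{P_\lambda}]}{\mathbb E_\nu[e^{P_\lambda}]} .$$

We regard a multi-index $H\in\mathbb N^\Omega$ as a hypergraph on the attributes, with $|H|:=\sum_IH_I$ edges counted with multiplicity. We write $H!:=\prod_IH_I!$.

**Lemma 7 (Inverting the moment map).** *The map $m$ has an analytic local inverse $y\mapsto\lambda(y)$ with $\lambda(0)=0$. The expansion $F(\lambda(y))=\sum_Hc_Hy^H$ has no constant term, and*

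$$|c_H|\le\frac{(40\ell)^\ell}{H!}\qquad\text{when }|H|=\ell\ge1 .$$

**Lemma 8 (Witness).** *If $n\ge2D$, there is a random variable $\psi$ such that $\mathbb E[\psi f]=\mathbb E[x_{1j}f]$ for every polynomial $f$ of degree at most $D$ in $M$, and*

$$\mathbb E\psi^2\le\sum_{1\le|H|\le D}c_H^2\,H!\,(2/n)^{|H|}.$$

**Lemma 9 (Few coefficients are nonzero).** *At most $(4r\ell)^{r\ell}\,(s/d)\,(ds^{r-2})^\ell$ hypergraphs $H$ with $\ell$ edges have $c_H\ne0$.*

These lemmas are proved in Appendix C.

**Proof of Theorem 2.** By Lemma 8,

$$\mathbb E(f-x_{1j})^2=1-2\,\mathbb E[\psi f]+\mathbb Ef^2\ge1-\mathbb E\psi^2 .$$

Let $C':=3200\,(4r)^r$. Lemmas 7–9 give

$$\mathbb E\psi^2\le\frac sd\sum_{\ell=1}^D\left(\frac{C'D^{r+2}\,d\,s^{r-2}}n\right)^{\ell}.$$

Take $C=2C'$. The ratio of this series is then at most $1/2$, so $\mathbb E\psi^2\le CD^{r+2}s^{r-1}/n$. This holds for every value of $x_{1,S}$. ∎

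The same bound holds if noise independent of $X$ is added to the marginals, as one sees by conditioning on the noise.

## 4 Conclusion

For random databases with $d^{r/2}\ll n\ll d^{r-1}$, about $(n/d)^{1/(r-2)}$ known attributes separate two regimes. Above this number, an efficient attacker reconstructs a record with the same relative error as the release, whatever the mechanism. Below it, low-degree attacks learn almost nothing even from exact tables.

Three questions remain. We have not treated correlated attributes. We do not claim that the hint size in Theorem 1 is optimal for $n<d^{r/2}$. We also do not know whether Theorem 1 extends to a set $S$ known to the mechanism when every individual error is $o(\sqrt n)$.

# Appendix

| Symbol | Meaning |
|---|---|
| $T,\ \hat T,\ Z$ | exact, released and projected tensors |
| $a^l,\ u^l,\ \xi^l$ | block $l$ of the target, its estimate from the hint, and $u^l-a^l$ |
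| $\kappa$ | variance bound for the hint, with $1/p\le\kappa\le 2r/s$ |
| $Q,\ \Pi$ | contracted matrix and projector onto the candidate subspace |
| $m,\ \lambda(\cdot),\ c_H$ | moment map, its inverse, and the coefficients of $F\circ\lambda$ |

## A Analysis for Arbitrary Mechanisms

We use two standard results.

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $W_k$ be independent mean-zero $d_1\times d_2$ matrices with $\|W_k\|\le R$. Suppose that $\|\sum_k\mathbb EW_kW_k^\top\|$ and $\|\sum_k\mathbb EW_k^\top W_k\|$ are at most $v^2$. Then

$$\Pr\Big[\Big\|\sum_kW_k\Big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v^2+Rt/3}\Big).$$

For $d_1,d_2\le d^r$, the norm is therefore at most $C(v\sqrt{\log d}+R\log d)$ w.h.p.

**Independent columns** (Vershynin, 2012, Theorem 5.62, rescaled). Let $A$ have independent unit columns $\alpha_1,\dots,\alpha_n\in\mathbb R^{n'}$, where $n'\ge n$ and $\mathbb E\alpha_k\alpha_k^\top=\mathrm{Id}/n'$. Then

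$$\mathbb E\|A^\top A-\mathrm{Id}\|\le C\sqrt{\omega\log n},\qquad\omega:=\mathbb E\max_k\sum_{k'\ne k}\langle\alpha_k,\alpha_{k'}\rangle^2 .$$

### A.1 Regularity of the database

**Proof of Lemma 4.** Condition on the blocks.

(a) If $V$ is a view of $T$, then $p^{\mathrm{depth}(V)/2}V=\sum_k\epsilon_k\alpha_k\beta_k^\top$. Here $\epsilon_k=\pm1$ comes from the fixed modes, and the unit vectors $\alpha_k$ and $\beta_k$ come from the row and column modes. These three factors are independent. Both vectors have mean zero and covariance at most $\mathrm{Id}/p$. Apply Bernstein's inequality with $R=1$ and $v^2=n/p\ge1$, and take a union bound over the views.

(b) We have

$$A_JA_J^\top=\frac n{p^{|J|}}\mathrm{Id}+\sum_k\Big(a_k^J(a_k^J)^\top-\frac{\mathrm{Id}}{p^{|J|}}\Big).$$

Apply Bernstein's inequality to the sum, with $R=1$ and $v^2=n/p^{|J|}$.

(c) Condition (3) and $s\le d$ give $n\le Cp^{r-1}/(\log d)^{r+1}$. By Hoeffding's inequality, with probability at least $1-n^{-2}$ we have $\langle a_k^l,a_{k'}^l\rangle^2\le C(\log d)/p$ for all $l$ and all $k\ne k'$. So for $A=A_{[r-1]}$,

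$$\omega\le Cn\Big(\frac{\log d}p\Big)^{r-1}+\frac1n\le\frac C{(\log d)^2}.$$

Hence $\mathbb E\|A^\top A-\mathrm{Id}\|\le C(\log d)^{-1/2}$. By Markov's inequality, $\|A\|^2\le1+(\log d)^{-1/4}$ with probability $1-o(1)$. ∎

### A.2 One contraction

**Proof of Lemma 5.** A view of $W(\xi,\cdot,\dots,\cdot)$ of depth $e$ has the form $\sum_j\xi_jV_j$. Here $V_j$ is the corresponding view of $W$ with the first mode fixed at $j$, so it has depth $e+1$. By (5),

$$\|\xi_jV_j\|\le2\kappa\,p^{-e/2}\|W\|_* .$$

Placing $V_1,\dots,V_p$ side by side gives a view of $W$ of depth $e$, and so does stacking them. Therefore

$$\Big\|\sum_j\mathbb E[\xi_j^2]\,V_jV_j^\top\Big\|,\ \Big\|\sum_j\mathbb E[\xi_j^2]\,V_j^\top V_j\Big\|\ \le\ \kappa\,p^{-e}\|W\|_*^2 .$$

Bernstein's inequality gives, w.h.p.,

$$p^{e/2}\Big\|\sum_j\xi_jV_j\Big\|\le C\big(\sqrt{\kappa\log d}+\kappa\log d\big)\|W\|_* .$$

Use $\kappa\log d\le1$ and take a union bound over the views. ∎

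### A.3 The candidate subspace

**Proof of Lemma 6.** Condition (3) implies $s^{r-2}\ge(\log d)^{r+1}$. Since $\kappa\le2r/s$, it follows that

$$\frac{n\kappa^{r-2}}p\le\frac C{(\log d)^{r+1}},\qquad\delta:=\frac{n\kappa^{r-2}}p+\kappa\log d\le C(\log d)^{-3/r}=C\theta^3. \tag{6}$$

On $\mathcal E$, the tensor $T$ lies in the convex set of Step 1, so $\|Z-T\|_F\le\|\hat T-T\|_F$. By (4) and $\eta\le1$,

$$\mathbb E[\mathbf 1_{\mathcal E}\|Z-T\|_F^2]\le\eta^2n,\qquad\mathbb E[\mathbf 1_{\mathcal E}\|Z\|_F^2]\le4n. \tag{7}$$

**Contraction with the target:** Let $W[a^J]$ denote the tensor $W$ contracted with $a^l$ in each mode $l\in J$. Suppose $W$ is determined by $X$, $Y$ and the blocks. The target $i$ is uniform and independent of these, so

$$\mathbb E_i\|W[a^J]\|_F^2=\frac1n\sum_k\|W[a_k^J]\|_F^2\le\frac1n\|A_J\|^2\|W\|_F^2. \tag{8}$$

**Contraction with noise:** Suppose $W$ is fixed once we condition on everything except $\xi^l$. By (5), contracting mode $l$ with $\xi^l$ gives a tensor whose expected squared Frobenius norm is at most $\kappa\|W\|_F^2$.

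Now contract $Z$ with the target in a nonempty set $J\subset[r-1]$ of modes, and with the noise in $b$ other modes. Call the result $Z'$. Combining the last two bounds with (7) and Lemma 4(b),

$$\mathbb E[\mathbf 1_{\mathcal E}\|Z'\|_F^2]\le C\kappa^b\Big(\frac n{p^{|J|}}+\log d\Big). \tag{9}$$

**Expansion of $Q$:** Substituting $u^l=a^l+\xi^l$ gives $Q=\sum_{J\subset[r-2]}Q_J$. The matrix $Q_J$ uses $a^l$ in the modes $l\in J$ and $\xi^l$ in the modes $l\in[r-2]\setminus J$.

**The pure noise term:** Condition on $X$, $Y$, $i$ and the blocks. Apply Lemma 5 to $\xi^1,\dots,\xi^{r-2}$ in turn, each time conditioning on the earlier vectors. Since $\|Z\|_*\le\Lambda$, we obtain w.h.p.

$$\|Q_\emptyset\|\le(C\kappa\log d)^{(r-2)/2}\Lambda\le C\Big(\frac{n\kappa^{r-2}(\log d)^r}p\Big)^{1/2}\le\frac C{\sqrt{\log d}} .$$

Since $r\ge3$, this is at most $\theta/2$ for large $d$. Define $\mathcal E':=\mathcal E\cap\{\|Q_\emptyset\|\le\theta/2\}$.

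**The rank of $\Pi$:** On $\mathcal E'$, Weyl's inequality shows that $Q-Q_\emptyset$ has at least $\operatorname{rank}\Pi$ singular values above $\theta/2$. Thus $\operatorname{rank}\Pi\le4\theta^{-2}\|Q-Q_\emptyset\|_F^2$. By (9), the bound $1/p\le\kappa\le1$, and (6),

$$\kappa\,\mathbb E[\mathbf 1_{\mathcal E'}\operatorname{rank}\Pi]\le\frac C{\theta^2}\sum_{\emptyset\ne J\subset[r-2]}\kappa^{r-1-|J|}\Big(\frac n{p^{|J|}}+\log d\Big)\le\frac{C\delta}{\theta^2}\le C\theta .$$

This proves the first claim.

**Distance from the target:** Consider $w:=Q^\top a^{r-1}$, a vector used only in the analysis. Since $\|(\mathrm{Id}-\Pi)Q^\top\|\le\theta$ and $\|a^{r-1}\|=1$,

$$\|a^r-\Pi a^r\|\le\|a^r-w\|+\theta. \tag{10}$$

Separating the term $J=[r-2]$ and writing $Z=T+(Z-T)$ in it, we get

$$w-a^r=(Z-T)[a^{[r-1]}]\;+\;\sum_{k\ne i}\langle a_k^{[r-1]},a_i^{[r-1]}\rangle\,a_k^r\;+\sum_{J\subsetneq[r-2]}Q_J^\top a^{r-1}.$$

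We bound the second moment of each part on $\mathcal E$.

- By (7), (8) and Lemma 4(c), the first part has second moment at most $(1+o(1))\eta^2$.
- The vectors $a_k^r$ are independent, have mean zero, and are independent of their coefficients. So the second part has second moment at most $(n-1)/p^{r-1}=o(1)$.
- Apply (9) to the set $J\cup\{r-1\}$, with $b=r-2-|J|\ge1$. Each summand of the third part has second moment at most $C\kappa^{r-2-|J|}(n/p^{|J|+1}+\log d)\le C\delta=o(1)$.

Minkowski's inequality and (10) give the second claim. ∎

## B Induction Argument for Power Iteration

**Proof of Theorem 3.** Let $\mathcal F_t$ be generated by the columns of $X$ in the blocks of stages $0,\dots,t$, and by the $g_I$ with $I$ contained in those blocks. The vectors $z^{t,l}$ are $\mathcal F_t$-measurable. Below, $\langle x_k,z\rangle$ is taken over the block on which $z$ is defined.

**Induction hypothesis:** We say that stage $t$ has *ratio* $h$ if each $z=z^{t,l}$ satisfies

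$$\langle x_1,z\rangle>0,\qquad\|z\|\le h\langle x_1,z\rangle,\qquad\max_{k\ne1}|\langle x_k,z\rangle|\le h\langle x_1,z\rangle .$$

**Basis of induction:** At stage $0$ we have $\langle x_1,z\rangle=\|z\|^2=\lfloor s/(r-1)\rfloor$. By Hoeffding's inequality, this stage has ratio $h_0:=C\sqrt{(\log d)/s}$ w.h.p.

**Inductive step:** Suppose stage $t$ has ratio $h$, and condition on $\mathcal F_t$. For a column $j$ that has not been read,

$$R_t(j)=\sum_kw_kX_{kj}+\zeta_j,\qquad w_k:=\prod_l\langle x_k,z^{t,l}\rangle .$$

The $X_{kj}$ are uniform signs, and the $\zeta_j$ are centered Gaussians of variance $\sigma^2\prod_l\|z^{t,l}\|^2$. All of them are independent. Positive rescaling changes neither ratios nor signs, so we may take $w_1=1$. Then $|w_k|\le h^{r-1}$ for $k\ne1$, and

$$v^2:=\sum_{k\ne1}w_k^2+\operatorname{Var}\zeta_j\le Nh^{2(r-1)} .$$

For a vector $z$ of stage $t+1$,

$$\langle x_k,z\rangle-p'w_k=\sum_jX_{kj}\Big(\sum_{k'\ne k}w_{k'}X_{k'j}+\zeta_j\Big).$$

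Given row $k$, the right side is subgaussian with variance proxy at most $p'(1+v^2)$. Each coordinate of $z$ has variance proxy $1+v^2$. So w.h.p. all these deviations, and also $\|z\|$, are at most

$$b:=C\sqrt{p'(1+v^2)\log d}.$$

If $2b/p'\le1$, then $\langle x_1,z\rangle\ge p'/2$, and stage $t+1$ has ratio $2h^{r-1}+2b/p'$. Since $N\ge d\ge p'$, there is a constant $C_1\ge1$ such that

$$2h^{r-1}+\frac{2b}{p'}\le\max\{\Gamma h^{r-1},\varphi\},\qquad\Gamma:=C_1\sqrt{\frac{N\log d}{p'}},\quad\varphi:=C_1\sqrt{\frac{\log d}{p'}} .$$

We may therefore take $h_{t+1}:=\max\{\Gamma h_t^{r-1},\varphi\}$, provided this is at most $1$.

**Solving the recursion:** Put $\rho_t:=\Gamma^{1/(r-2)}h_t$ and $\rho_*:=\Gamma^{1/(r-2)}\varphi$. Then $\rho_{t+1}=\max\{\rho_t^{r-1},\rho_*\}$. The assumption on $N$ gives

$$\rho_0^{r-2}\le\frac{C\sqrt L}{\log d}=o(1),\qquad\rho_*^{r-2}\le\frac{CL^{(r-1)/2}}{\log d}=o(1).$$

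Hence $h_t\le\rho_t\le\max\{2^{-2^t},\rho_*\}\le1/2$ for all $t$, and every step is valid. Since $2^{-2^L}\le1/d\le\rho_*$, we conclude that $h_L\le\varphi$.

**Last step:** At stage $L$,

$$v^2\le N\varphi^{2(r-1)}\le\frac{CL^{r-1}}{(\log d)^2}.$$

The columns of $U'$ have not been read. For $j\in U'$, the probability that $\operatorname{sign}R_L(j)\ne x_{1j}$ is thus at most $e^{-1/(2v^2)}=o(1/d)$. A union bound over the attributes, the stages and the two runs completes the proof. ∎

## C Auxiliary Lemmas for the Lower Bound

### C.1 Inverting the moment map

**Proof of Lemma 7.** For a function on $\{\pm1\}^d$, consider the $\ell_1$ norm of its Fourier coefficients. This norm is submultiplicative, and it equals $\|\lambda\|_1$ for $P_\lambda$. If $t:=\|\lambda\|_1\le1/2$, then $e^{P_\lambda}=1+P_\lambda+E$ with

$$\sum_{I\subset[d]}|\hat E(I)|\le e^t-1-t\le t^2 .$$

Therefore

$$\Delta_I(\lambda):=m_I(\lambda)-\lambda_I=\frac{\hat E(I)-\lambda_I\hat E(\emptyset)}{1+\hat E(\emptyset)},\qquad\|\Delta(\lambda)\|_1\le2\|\lambda\|_1^2 .$$

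Let $\mathcal B$ be the closed $\ell_1$ ball of radius $1/16$ in $\mathbb C^\Omega$. Apply Cauchy's estimate on discs of radius $1/16$ centered in $\mathcal B$. It bounds the derivative of $\Delta$ on $\mathcal B$, as an operator on $\ell_1$, by $16\cdot2\cdot(1/8)^2=1/2$.

So $m$ is injective on $\mathcal B$. For $\|y\|_1<1/32$, the map $\lambda\mapsto y-\Delta(\lambda)$ is a contraction of $\mathcal B$ into itself. Its fixed point $\lambda(y)$ satisfies $m(\lambda(y))=y$. It is analytic in $y$, as a uniform limit of analytic iterates. By injectivity, $\lambda(m(\lambda'))=\lambda'$ for all small $\lambda'$.

Since $j\notin S$, we have $\mathbb E_\nu x_j=0$. Hence $F(0)=0$, and on $\mathcal B$,

$$|F|\le\frac{e^{1/16}-1}{2-e^{1/16}}\le1 .$$

Set the variables outside $H$ to zero, and apply Cauchy's estimate to $F\circ\lambda$ on the polydisc with radii $H_I/(40\ell)$. These radii sum to $1/40<1/32$. We obtain

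$$|c_H|\le\prod_{I:\,H_I>0}\Big(\frac{40\ell}{H_I}\Big)^{H_I}\le\frac{(40\ell)^\ell}{H!}. \qquad∎$$

### C.2 The witness

**Proof of Lemma 8.** Let $H$ have edges $I_1,\dots,I_\ell$, where $1\le\ell\le D$. Define $\psi_H$ as the average of

$$\chi_{I_1}(x_{k_1})\cdots\chi_{I_\ell}(x_{k_\ell})$$

over all sequences of distinct indices $k_1,\dots,k_\ell\in\{2,\dots,n\}$.

Each such product is a Fourier character of the rows $x_2,\dots,x_n$. The character determines $H$, and it arises from exactly $H!$ sequences. So the $\psi_H$ are orthogonal, and

$$\mathbb E\psi_H^2=\frac{H!}{(n-1)\cdots(n-\ell)}\le H!\,(2/n)^\ell .$$

Put $\psi:=\sum_{1\le|H|\le D}c_H\psi_H$. The $c_H$ are real, since $F\circ\lambda$ is real at real arguments. This gives the stated bound on $\mathbb E\psi^2$.

Next, $e^{\langle\lambda,M\rangle}=\prod_ke^{P_\lambda(x_k)}$, and the rows are independent. With $G(\lambda):=\mathbb Ee^{\langle\lambda,M\rangle}$, we get

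$$\mathbb E[\psi_He^{\langle\lambda,M\rangle}]=m(\lambda)^HG(\lambda),\qquad\mathbb E[x_{1j}e^{\langle\lambda,M\rangle}]=F(\lambda)G(\lambda).$$

Near $0$, Lemma 7 gives $F(\lambda)=\sum_Hc_Hm(\lambda)^H$. Since $m(0)=0$,

$$\mathbb E[(x_{1j}-\psi)e^{\langle\lambda,M\rangle}]=G(\lambda)\sum_{|H|>D}c_Hm(\lambda)^H=O(\|\lambda\|_1^{D+1})\quad\text{as }\lambda\to0 .$$

All Taylor coefficients of the left side up to order $D$ therefore vanish. This says that $x_{1j}-\psi$ is orthogonal to every monomial in $M$ of degree at most $D$. ∎

### C.3 Counting the nonzero coefficients

**Proof of Lemma 9.** Suppose a hypergraph $H$ covers $a$ attributes outside $S\cup\{j\}$ and $b$ attributes in $S$. Define its weight by $\operatorname{wt}(H):=d^as^b$. We first show that

$$c_H\ne0\quad\Longrightarrow\quad\operatorname{wt}(H)\le\frac sd\,(ds^{r-2})^{|H|}. \tag{11}$$

Flipping the sign of an attribute acts on $\mathbb C^\Omega$ by negating the coordinates $I$ that contain it.

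**Monomials of $F$:** Suppose $\lambda^K$ has a nonzero coefficient in $F$. Let $a$ and $b$ be the counts for $K$, and let $\Sigma:=\sum_{I\in K}|I|$, with multiplicity.

Flipping an attribute outside $S$ preserves $\nu$. It negates $F$ if the attribute is $j$, and it preserves $F$ otherwise. So $j$ has odd degree in $K$, and every other attribute outside $S$ has even degree. Counting incidences gives

$$2a+b\le\Sigma-1 .$$

The hypergraph $K$ is also connected. Indeed, set all variables outside $K$ to zero. Since $\nu$ is a product measure, the numerator and denominator of $F$ factor over the components of $K$. The factors of any component not containing $j$ cancel, so $F$ does not depend on its variables. Connectivity gives

$$a+b\le\Sigma-|K| .$$

Both $s^2/d$ and $d/s$ are at least $1$, so

$$\operatorname{wt}(K)=\Big(\frac{s^2}d\Big)^{a+b}\Big(\frac ds\Big)^{2a+b}\le\Big(\frac{s^2}d\Big)^{\Sigma-|K|}\Big(\frac ds\Big)^{\Sigma-1}=\frac sd\prod_{I\in K}d\,s^{|I|-2}. \tag{12}$$

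**Monomials of $\lambda_I(y)$:** Every flip preserves $\mu$. So $m$ commutes with all flips, and so does its inverse. If $y^{H'}$ has a nonzero coefficient in $\lambda_I(y)$, then the attributes of odd degree in $H'$ are exactly those of $I$. Hence $|H'|\ge1$, and $H'$ covers at most $(r|H'|-|I|)/2$ attributes outside $I$.

**Composition:** Suppose $c_H\ne0$. Then there is a monomial $\lambda^K$ of $F$, with edges $I_1,\dots,I_{|K|}$, and a decomposition $H=\sum_tH^{(t)}$ in which $y^{H^{(t)}}$ is a monomial of $\lambda_{I_t}(y)$. Each attribute covered by $H$ but not by $K$ multiplies the weight by at most $d$. By (12),

$$\operatorname{wt}(H)\le\frac sd\prod_t\Big[d\,s^{|I_t|-2}\,d^{(r-|I_t|)/2}\Big]\,\big(d^{r/2}\big)^{|H^{(t)}|-1}.$$

Since $\sqrt d\le s$, both the bracket and $d^{r/2}$ are at most $ds^{r-2}$. This proves (11).

**Counting:** A hypergraph with $\ell$ edges can be written in $r\ell$ slots. Each slot holds a blank, the attribute $j$, one of $r\ell$ placeholders for attributes in $S$, or one of $r\ell$ placeholders for the other attributes. There are at most $(2r\ell+2)^{r\ell}\le(4r\ell)^{r\ell}$ such patterns.

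All hypergraphs obtained from one pattern by substituting distinct attributes have the same weight, and their number is at most that weight. The lemma now follows from (11). ∎
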